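\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\Ak}{\mathcal{A}_k}
\newcommand{\kw}[1]{\;\mbox{\bf #1}\;}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\Res}{\mathrm{Res}}

\title{Hidden Counters and the Action Description Language $\Ak$:\\
Cost Exponents Are Computable but Need Not Be Rational}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add counters to the action description language $\Ak$ of Lobo, Mendez
and Taylor. Actions may increment or reset a counter, but no precondition
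or sensing action refers to one. An agent is told a size $N$, must bring
some counters up to $N$, and pays the worst-case peak of the others. We
prove that it is decidable whether a task can be solved for every $N$. If
it can, its optimal cost is $N^{\alpha+o(1)}$ for a real $\alpha$ that can
be computed to any precision. Conversely, for every $\alpha>0$ computable
to $n$ bits in time $2^{O(n)}$, some task with two counters and no resets
has optimal cost $\Theta(N^\alpha)$. Whether the optimal cost is $O(N)$ is
undecidable. The last two results use actions that are free in some states.
\end{abstract}

\section{Introduction}

The language $\mathcal A$ \cite{GL93} describes actions by their
conditional effects. Lobo, Mendez and Taylor \cite{LMT01} extended it to
$\Ak$, in which sensing actions supply knowledge, non-deterministic actions
take it away, and plans contain loops. Their paper ends with two related
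questions. Some loops can be controlled by a counter once the agent has
learned the size of the problem, and one would like to know when this is
enough to finish the task. A realistic plan must also respect limits on
time or energy, and one would like to know how much of these it needs.

Consider a robot that has to put $N$ cans into a bag. Whether a can reaches
the bag depends on conditions that the robot only partly observes, and so
does the charge that an action draws from its battery. The robot may stop
when it knows that the bag is full. How does the energy used by the best
plan grow with $N$?

One expects a few nested loops, and hence a cost such as $N$ or $N^2$. For
several related models the exponent is indeed a computable integer or
rational number \cite{CDZ14,Zul20,AK21}. We show that in $\Ak$ there is
always an exponent, but that it can be almost any number one can compute
efficiently. For instance, there is a finite domain description, with one
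bag and one battery, whose best plans use $\Theta(N^\pi)$ units of energy.

Our results concern finite domains whose counters are never tested or
sensed, and an agent that is given $N$. They are the following.
\begin{itemize}
\item A power law. It is decidable whether a task can be solved for all
$N$. If so, the optimal cost is $N^{\alpha+o(1)}$, and $\alpha$ can be
computed to any precision. This holds for any number of counters, with
resets, and in particular when the cost is the number of steps.

\item A nearly exact description of the exponents. Every positive real that
can be computed to $n$ bits in time $2^{O(n)}$ occurs. Every exponent can
be computed within that time using an oracle for simple stochastic games.

\item An undecidability result. For no rational $\rho>0$ is it decidable
whether the optimal cost is $O(N^\rho)$.
\end{itemize}
The domains built for the last two items have actions that cost nothing in
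some states. We do not settle whether the exponent is rational when every
step is charged.

Sections~\ref{sec:domain} and~\ref{sec:plans} define domains with counters
and the cost of plans. Section~\ref{sec:games} introduces register games,
and Section~\ref{sec:translation} translates domains into these games and
back. The main theorems are stated in Section~\ref{sec:main}.
Sections~\ref{sec:other} and~\ref{sec:future} cover earlier work and open
questions. The two appendices prove the theorems.

\section{$\Ak$ with Counters: Domain Language}\label{sec:domain}

\subsection{Syntax}

There are finitely many fluents and finitely many actions, each of them
sensing or non-sensing. The propositions of $\Ak$ have the forms
\[
\begin{array}{ll}
\kw{initially} l, & a \kw{causes} l \kw{if} p_1,\ldots,p_n,\\[2pt]
a \kw{may affect} f \kw{if} p_1,\ldots,p_n,\qquad &
a_s \kw{causes to know} f \kw{if} p_1,\ldots,p_n.
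\end{array}
\]
Here $f$ is a fluent, $l$ and the $p_i$ are fluent literals, $a$ is
non-sensing and $a_s$ is sensing. Propositions of the last form are called
knowledge laws.

We add finitely many \emph{counters}. Each is either a \emph{stock}, which
records progress, or a \emph{meter}, which records expense. There is at
least one stock. For any action $a$ and counter $c$ we allow the
\emph{counter laws}
\[
a \kw{increments} c \kw{if} p_1,\ldots,p_n,
\qquad
a \kw{resets} c \kw{if} p_1,\ldots,p_n .
\]

\begin{definition}
A \emph{domain} is a finite set of such propositions and laws. We require
that the initial literals be consistent, and that no action cause both $f$
and $\neg f$ under compatible preconditions. A \emph{task} $T$ is a domain
together with a \emph{goal}, which is a conjunction of fluent literals.
\end{definition}

\begin{example}\label{ex:chute}
A robot fills a bag from a chute. If the chute is jammed, a can is freed by
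shaking it. Otherwise a can is delivered by pushing, provided that a flap
is open. A shake may spring the flap open, and the next shake then shuts it
for good. The robot can pry open a flap that is not yet stuck, but this
bends the chute and makes shaking useless.
\[
D_1\left\{
\begin{array}{l}
r_1: \kw{initially} \neg\nm{open},\quad
r_2: \kw{initially} \neg\nm{stuck},\quad
r_3: \kw{initially} \neg\nm{bent}\\
r_4: \nm{shake} \kw{may affect} \nm{open} \kw{if} \neg\nm{open},\neg\nm{stuck}\\
r_5: \nm{shake} \kw{causes} \neg\nm{open} \kw{if} \nm{open}\\
r_6: \nm{shake} \kw{causes} \nm{stuck} \kw{if} \nm{open}\\
r_7: \nm{pry} \kw{causes} \nm{open} \kw{if} \neg\nm{stuck}\\
r_8: \nm{pry} \kw{causes} \nm{bent}\\
r_9: \nm{shake} \kw{increments} \nm{bag} \kw{if} \nm{jammed},\neg\nm{bent}\\
r_{10}: \nm{push} \kw{increments} \nm{bag} \kw{if} \neg\nm{jammed},\nm{open}
\end{array}\right.
\]
The counter $\nm{bag}$ is a stock. Every action also increments a meter
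$\nm{energy}$. The goal is the empty conjunction.
\end{example}

\subsection{Semantics}

A \emph{state} is a set of fluents, and a \emph{situation} is a non-empty
set of states. The initial situation $\Sigma_0$ consists of the states that
satisfy the initial literals.

For a non-sensing action $a$, a state $\sigma'$ belongs to $\Res(a,\sigma)$
if two conditions hold. Every literal that $a$ causes in $\sigma$ is true
in $\sigma'$, and every other fluent keeps its value unless $a$ may affect
it in $\sigma$. In a situation $\Sigma$ this action has the single
\emph{outcome} $\bigcup_{\sigma\in\Sigma}\Res(a,\sigma)$. Thus
non-determinism is resolved afresh at each execution, and the agent does
not see how.\footnote{This agrees with the informal account of loss of
knowledge in \cite{LMT01}. The formal definition of a model in that paper
instead resolves non-determinism by a function on states.}

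For a sensing action $a$ we put $\Res(a,\sigma)=\{\sigma\}$ and define
outcomes as in \cite{LMT01}. Let $f$ be a fluent that $a$ senses and whose
value is not constant on $\Sigma$. Let $\psi$ be the disjunction of the
preconditions under which $a$ senses $f$. Then $f$ divides $\Sigma$
according to the formulas $\neg\psi$, $\psi\wedge f$ and
$\psi\wedge\neg f$. The outcomes of $a$ are the non-empty classes of the
common refinement of these divisions.

Counters start at $0$. Executing $a$ in $\sigma$ sets a counter to $0$ if a
reset law applies in $\sigma$. Otherwise it adds $1$ if some increment law
applies, and leaves the counter unchanged if none does.

\section{Plans and Their Cost}\label{sec:plans}

We do not want lower bounds to depend on a syntax for plans. Take any
deterministic program, with conditionals, loops or introspection, that is
given $N$ and halts on every sequence of outcomes. By K\"onig's lemma it
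unfolds into a finite tree of the following kind.

\begin{definition}
A \emph{plan} is a finite tree whose nodes carry situations, with
$\Sigma_0$ at the root. Each inner node also carries an action, and has one
child for each outcome of that action. Suppose the path to a node reads
$\Sigma_0,a_1,\Sigma_1,\ldots,a_n,\Sigma_n$. A \emph{run} to this node is a
sequence of states $\sigma_i\in\Sigma_i$ with
$\sigma_i\in\Res(a_i,\sigma_{i-1})$ for $1\le i\le n$.

The plan \emph{solves $T$ for size $N$} if every run to a leaf ends with
the goal true and every stock at least $N$. Its \emph{cost} is the least
positive integer that bounds all meters on all runs to all nodes. We write
$C_T(N)$ for the least cost of a plan that solves $T$ for size $N$, and put
$C_T(N)=\infty$ if there is none. The task is \emph{solvable} if $C_T(N)$
is finite for all $N\ge1$.
\end{definition}

The function $C_T$ is non-decreasing. If the only meter is incremented by
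every action and never reset, $C_T(N)$ is the optimal worst-case number of
steps.

\begin{example}
In $D_1$ the robot can repeat $N$ times a shake followed by $N$ pushes,
then pry, and then push $N$ times. No plan is much cheaper. The chute may
be jammed, so $N$ shakes must precede the first pry. It may also be free,
with the flap open only between the $i$-th shake and the next, so each of
these $N-1$ intervals must contain $N$ pushes. The optimal cost is
therefore $\Theta(N^2)$. This mechanism goes back to Simon \cite{Sim90}.

Now add the law $\nm{look}\kw{causes to know}\nm{open}$. The robot can look
after each shake and push only if the flap is open, which happens at most
once before it pries. The optimal cost drops to $\Theta(N)$.
\end{example}

\section{Register Games}\label{sec:games}

Our proofs take place in games of perfect information, played by Agent
(she) and Nature (it).

\begin{definition}
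A \emph{register game} $G$ is a finite directed multigraph with vertex set
$V$ and a non-terminal initial vertex. Each non-terminal vertex has an
outgoing edge and belongs to one of the players, who chooses the edge to
follow. There are $d$ registers, initially $0$, divided into \emph{gain}
and \emph{cost} registers. An edge $e$ performs the simultaneous
assignments
\[
r:=\src_e(r)+w_e(r),
\]
where $\src_e(r)$ is a register of the same kind as $r$ and
$w_e(r)\in\{0,1\}$. Each terminal vertex names a gain register as its
\emph{output}.

Agent wins a play of $G(N,C)$ if it reaches a terminal vertex with output
at least $N$ and no cost register ever exceeds $C$. Nature wins all other
plays, including the infinite ones. We write $C_G(N)$ for the least
positive integer $C$ such that Agent has a winning strategy in $G(N,C)$, or
$\infty$ if there is none.
\end{definition}

Registers are never tested. We allow the assignment $r:=0$, which copies a
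register that is never changed.

\begin{lemma}\label{lem:short}
One of the players has a winning strategy in $G(N,C)$. If it is Agent, she
can win within $|V|(\max(N,C)+1)^d$ moves. If $C_G(N)$ is finite, then
$C_G(N)\le |V|(N+1)^d$.
\end{lemma}

\begin{proof}
Truncate the gain registers at $N$ and stop the play when a cost register
exceeds $C$. This gives a reachability game on a finite graph. Such a game
is determined, and a player who can force the target can do so without
repeating a position. For the last claim, apply the same argument with the
cost registers ignored, and note that a move raises the largest register by
at most $1$.
\end{proof}

\section{Translation to Register Games}\label{sec:translation}

\subsection{From Domains to Games}

To know whether it may stop, the agent needs the least value of each stock
over the runs that end in each state. Register games have no minimum
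operation, but we can let Nature choose between the candidates.

\begin{proposition}\label{prop:togame}
From a task $T$ one can compute a register game $G$ with $C_G=C_T$.
\end{proposition}

\begin{proof}
There is a register $(\sigma,c)$ for each state $\sigma$ and counter $c$.
It is a gain register if $c$ is a stock and a cost register if $c$ is a
meter. Agent's vertices are the situations, starting with $\Sigma_0$.

At $\Sigma$ she may choose an action $a$. Nature then chooses an outcome
$\Sigma'$. For each $\sigma'\in\Sigma'$ and each $c$, it also chooses a
predecessor $\sigma\in\Sigma$ with $\sigma'\in\Res(a,\sigma)$. The register
$(\sigma',c)$ receives $0$, $(\sigma,c)$ or $(\sigma,c)+1$, as the counter
laws prescribe for $a$ in $\sigma$. Registers of states outside $\Sigma'$
receive $0$. If the goal holds throughout $\Sigma$, Agent may instead stop.
Nature then selects as output some $(\sigma,c)$ with $\sigma\in\Sigma$ and
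$c$ a stock.

By induction, for $\sigma$ in the current situation, $(\sigma,c)$ holds the
value of $c$ on some run that ends in $\sigma$. Hence a plan of cost at
most $C$ for size $N$ gives a winning strategy in $G(N,C)$.

Conversely, the updates are monotone. So Nature can choose predecessors
that keep each gain register at the minimum, and each cost register at the
maximum, over all such runs. A winning strategy, played against these
choices and all sequences of outcomes, unfolds into a plan of cost at most
$C$ for size $N$.
\end{proof}

\subsection{From Games to Domains}

Call a task \emph{plain} if it has one stock, one meter, no reset laws, and
only knowledge laws without preconditions.

\begin{proposition}\label{prop:todomain}
From a register game $G$ one can compute a plain task $T$ with $C_T=C_G$.
\end{proposition}

\begin{proof}
We first describe a transition system. Its \emph{core states} are a start
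state, two sinks $\top$ and $\bot$, and the pairs $(e,r)$. Here $r$ is a
register and $e$ is an edge, or a dummy edge $e_0$ entering the initial
vertex. From the start state any action may lead to any $(e_0,r)$.

Each non-sensing action selects one outgoing edge at each of Agent's
vertices, and we include enough actions for every such edge to be selected.
Let $e$ enter the vertex $v$. The transitions from $(e,r)$ are as follows.
\begin{itemize}
\item If $v$ is not terminal, let $e'$ be the selected edge when $v$ is
Agent's, and any outgoing edge when $v$ is Nature's. The system may move to
any $(e',r')$ with $\src_{e'}(r')=r$. If $w_{e'}(r')=1$, this increments
the stock when $r'$ is a gain register and the meter when it is a cost
register. The system may also move to $\top$.
\item If $v$ is terminal, the system moves to $\bot$ when $r$ is the output
of $v$, and to $\top$ otherwise.
\end{itemize}
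In $\top$ every non-sensing action increments the stock. There are no other
increments. The goal is to be in a sink. A sensing action $\nm{look}$
reveals all of the core state except $r$.

To write this in $\Ak$, encode the visible part and $r$ by separate groups
of fluents, with one visible fluent marking the sinks. Add enough
\emph{coin} fluents to index the transitions available from any core state.
The coins are initially unknown, are never sensed, and may be affected by
every non-sensing action. For each such action and each valuation of the
fluents, include effect propositions and counter laws that carry out the
transition indexed by the coins.

Since $\nm{look}$ is free and its result can be ignored, we may assume that
plans look after each non-sensing action. Suppose that the edges
$e_1,\ldots,e_n$ have been observed. For each register $r$, exactly one
sequence of core states leads to $(e_n,r)$, and it is found by following
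the maps $\src$ backwards. Along it, the counter of the same kind as $r$
reaches the value of $r$ after the play $e_1\cdots e_n$. The other counter
stays at $0$.

A winning strategy in $G(N,C)$ therefore gives a plan of cost at most $C$.
The plan follows the strategy, and acts once more at a terminal vertex. On
seeing $\bot$ it stops, and on seeing $\top$ it acts $N$ more times and
stops.

Conversely, a plan cannot stop before a sink is reached, so it drives every
play to a terminal vertex. The run that ends in $\bot$ shows that the
output is at least $N$. Every value taken by a cost register is the value
of the meter on some run.
\end{proof}

\section{Cost Exponents}\label{sec:main}

A real number is \emph{computable in time $2^{O(n)}$} if an algorithm,
given $n$, produces in that time a rational within $2^{-n}$ of it. The real
algebraic numbers, $\pi$ and $\log_2 3$ are examples.

By SSG we mean the threshold problem for simple stochastic games. The input
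is a finite turn-based stochastic reachability game, with rational
probabilities written in binary, and the question is whether its value
exceeds $1/2$. This problem lies in $\mathrm{NP}\cap\mathrm{coNP}$
\cite{Con92,ZP96}.

\begin{theorem}\label{thm:law}
It is decidable whether a task $T$ is solvable. If it is, the limit
\[
\alpha(T)=\lim_{N\to\infty}\frac{\log C_T(N)}{\log N}
\]
exists and is finite. An algorithm, given a solvable $T$ and an integer
$n$, computes $\alpha(T)$ within $2^{-n}$. For fixed $T$ it runs in time
$2^{O(n)}$ with an oracle for SSG.
\end{theorem}

\noindent{\bf Proof:} see Appendix~\ref{app:law}.

\medskip
The proof replaces each register by a randomized estimate of its logarithm
to a large base $B$. This gives a stochastic game in which $B$ affects only
the probabilities, so the same player is favoured for all large $B$.

\begin{theorem}\label{thm:all}
Let $\alpha>0$ be computable in time $2^{O(n)}$. There is a plain task $T$
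with $C_T(N)=\Theta(N^\alpha)$.
\end{theorem}

\begin{theorem}\label{thm:undec}
Fix a rational $\rho>0$. It is undecidable whether a plain task $T$
satisfies $C_T(N)=O(N^\rho)$. This remains so under the promise that
$C_T(N)=\Theta(N^\alpha)$ for some $\alpha\ge\rho$.
\end{theorem}

\noindent{\bf Proofs:} see Appendix~\ref{app:all}.

\medskip
In these tasks the agent stores a real number $s$ by running a loop about
$Z^s$ times, for a fixed large $Z$. Nested loops add such numbers, and this
is enough to simulate a machine. A sensing action tells the agent, only
after the loops have been run, which of them count towards progress and
which towards expense. It can falsify a step of the simulation, but then
pays more than it saves.

The exponent $0$ occurs when the meter is never incremented. So
Theorems~\ref{thm:law} and~\ref{thm:all} give the following.

\begin{corollary}
If SSG can be solved in polynomial time, then the exponents of solvable
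tasks are exactly the non-negative reals computable in time $2^{O(n)}$.
\end{corollary}

\section{Relation to Other Work}\label{sec:other}

Work on plans with sensing and loops has concentrated on correctness and
termination. Hu and Levesque \cite{HL10} show that plans for problems with
one numeric parameter can be verified on finitely many instances.
Qualitative numeric planning \cite{SZIG11,BG20} gives a decidable theory of
terminating policies with several counters. In those settings the agent can
observe whether a counter is zero. Our counters are hidden, and we ask for
the order of growth of the best plan.The closest results come from weighted automata, which correspond to
domains without sensing. The least value of a stock without resets is
computed by a min-plus automaton, and Simon \cite{Sim90} showed that
reaching the value $N$ can require $\Theta(N^p)$ steps for any integer
$p\ge1$. The greatest value of a meter without resets is computed by a
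max-plus automaton. Colcombet, Daviaud and Zuleger \cite{CDZ14} proved that
the trade-off between this value and the length of the input follows a
power law with a computable rational exponent. Comparison up to a constant
factor is decidable for two min-plus automata \cite{CD13} and for two
max-plus automata \cite{DPT23}, with non-negative weights. For vector
addition systems and games on them, polynomial termination times have
computable integer degrees \cite{Zul20,AK21}.

Theorem~\ref{thm:law} treats both kinds of automata at once, against an
adversary, at the price of an $o(1)$ in the exponent.
Theorems~\ref{thm:all} and~\ref{thm:undec} show that rationality and
decidability do not survive this combination. The earlier undecidability
results for tropical automata \cite{Kro94} and for mean-payoff games with
partial observation \cite{DDGRT10} depend on exact numerical comparisons.
Theorem~\ref{thm:undec} separates different powers of $N$. The decidability
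of solvability is close to known results on limitedness games
\cite{CL10,Boj15}, and we obtain it as a by-product.

Several of our tools are borrowed. Register games are a variant of the
games on additive cost register automata of Alur and Raghothaman
\cite{AR13}. Letting a player select the optimal runs is used in
\cite{Boj15}, following Colcombet and L\"oding. The randomized estimates
are a form of Morris's approximate counting \cite{Mor78}. The coding of a
stack by a real number is as in \cite{SS95}, and Asarin and Bouajjani
\cite{AB01} studied computation with such codes under small perturbations.
Having one player supply numbers and the other challenge them is a standard
device; see for instance \cite{EFK21}. The model for describing a family of
growth rates in terms of computability is the theorem of Hochman and
Meyerovitch on entropies \cite{HM10}.

\section{Future Work}\label{sec:future}

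Theorem~\ref{thm:all} relies on free steps. When every step is charged,
Theorem~\ref{thm:law} still gives a computable exponent, but we have not
determined whether it must be rational. We have also not determined how
large the factor $N^{o(1)}$ can be.

A second direction is to let the agent sense whether the bag is full, as in
one of the examples of \cite{LMT01}. Progress and expense then have to be
tracked on the same run, and Proposition~\ref{prop:togame} no longer
applies.

Finally, one would like to describe the exponents without an assumption
about SSG.

\appendix

\section{Proof of the Power Law}\label{app:law}

By Proposition~\ref{prop:togame} it suffices to prove
Theorem~\ref{thm:law} for a register game $G$ with $d$ registers. There are
four steps.
\begin{enumerate}
\item We store the registers in shared cells, so that no value is ever
duplicated.
\item We estimate the cells by a finite randomized device. Its error is a
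fixed power of $B$, whatever the range of the estimates.
\item We combine the device with $G$ to obtain a stochastic game, and show
that the same player is favoured for all large $B$.
\item We use these games to confine the exponent to arbitrarily short
intervals.
\end{enumerate}
Put $m=2^d$ and $E=3m+1$. Given integers $a>E$ and $b\ge1$, put
\[
K=\max(a,b),\qquad H=d(K+E+1)+2,\qquad R=H+2 .
\]
The base $B$ is an integer with $B\ge\max(4,m,|V|)$.

\subsection{Cells}

A \emph{cell} is a non-empty set of registers together with a positive
integer \emph{weight}. We keep a list of cells, initially empty. When an
edge $e$ is taken, the list is updated as follows.
\begin{enumerate}
\item Replace the set $S$ of each cell by $\src_e^{-1}(S)$, and delete the
cells that become empty.
\item If $\{r:w_e(r)=1\}$ is non-empty, append it as a cell of weight $1$.
\item While two cells have the same set, \emph{pour} the later into the
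earlier: add its weight to that of the earlier cell and delete it.
\end{enumerate}
By induction, the value of a register is the total weight of the cells that
contain it. The list never has more than $m$ cells, and the position of a
cell in the list never increases.

\subsection{Estimating the Weights}

The device forgets the weights. For each cell it keeps the set, a
\emph{level} in $\{0,\ldots,K\}$, and a count of successes that is less
than $R$. A new cell has level $0$. The count starts at $0$ and returns to
$0$ whenever the level changes.

Suppose a cell of level $i$ is poured into a cell of level $j$. We call
$B^i$ a \emph{deposit} in the receiving cell, and proceed as follows.
\begin{itemize}
\item If $i>j$, the receiving cell takes level $i$.
\item If $i\le j<K$, we make a trial that succeeds with probability
$B^{i-j-1}$. At the $R$-th success the level becomes $j+1$.
\item If $j=K$, nothing changes.
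\end{itemize}
The level of a register is the greatest level of a cell containing it, or
$0$ if there is no such cell.

A \emph{stay} is the period that one cell spends at one level $j<K$,
including the trial that ends it, if any. Its \emph{mass} is the sum of the
success probabilities of its trials so far. The deposits that caused these
trials add up to $B^{j+1}$ times the mass. A stay \emph{fails} if its
$R$-th success occurs with mass at most $1/B$, or if its mass reaches $B$.

\begin{lemma}\label{lem:stay}
However the edges are chosen, even with knowledge of earlier trials, the
probability that a stay fails, given the history before it, is at most
$B^{-R}+2^R\exp(-B/2)$.
\end{lemma}

\begin{proof}
Given any history, the probability of a further success before the mass
exceeds $1/B$ is at most $1/B$, by the union bound. So $R$ such successes
have probability at most $B^{-R}$.

Let $u$ be the number of successes and $x$ the mass. A trial with success
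probability $q$ multiplies $2^{-u}\exp(x/2)$ by
$(1-q/2)\exp(q/2)\le1$ in expectation. This quantity is thus a non-negative
supermartingale that starts at $1$. If $x$ reaches $B$, it is at least
$2^{-R}\exp(B/2)$. By the maximal inequality this has probability at most
$2^R\exp(-B/2)$.
\end{proof}

\begin{lemma}\label{lem:levels}
Suppose that no stay has failed, and let $1\le t\le K$. A register of level
at least $t$ has value at least $B^{t-E}$. A register of level less than
$t$ has value less than $B^{t+E}$.
\end{lemma}

\begin{proof}
Consider a cell of level $j$, and let $s$ be $1$ plus the sum of its
deposits. A positive level $j$ is reached either by a deposit $B^j$, or by
a stay at level $j-1$ whose mass exceeds $1/B$. Hence $s\ge B^{j-1}$. If
$j<K$, each level $i\le j$ accounts for at most $B^i$ on entry and less
than $B^{i+2}$ during the stay. Hence
\[
s\le\sum_{i=0}^{j}\bigl(B^i+B^{i+2}\bigr)\le B^{j+3}.
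\]

Put $E_h=3(m-h+1)$. We claim that a cell of level $j$ and weight $\omega$
in position $h$ satisfies $\omega\ge B^{j-E_h}$, and also
$\omega\le B^{j+E_h}$ if $j<K$. We use induction on the number of list
operations performed.

Every cell that was poured into this one was then in a position greater
than $h$. Its weight was therefore at least $B^{-E_{h+1}}$ times its
deposit. If $j<K$, its level was also less than $K$, so its weight was at
most $B^{E_{h+1}}$ times its deposit. Summing gives
$\omega\ge B^{-E_{h+1}}s$, and $\omega\le B^{E_{h+1}}s$ if $j<K$. The
bounds on $s$ now prove the claim.

The lemma follows, since $E_h\le3m$ and a register is the sum of at most
$m\le B$ weights.
\end{proof}

The constant $E$ does not depend on $K$. This is what makes the
approximation converge.

\subsection{The Stochastic Game}

The game $S(a,b,B)$ is played on $G$ with the device running alongside. A
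position consists of a vertex and a state of the device. At each move the
owner of the vertex chooses an edge. With probability $B^{-H}$ the play is
then cut off and Agent loses. Otherwise the device is updated. Agent loses
as soon as some cost register has level at least $b$. If a terminal vertex
is reached without a loss, she wins exactly when the output has level at
least $a$.

The positions do not depend on $B$. For fixed $G$ their number $M$ is
polynomial in $K$. The play stops with probability at least $B^{-H}$ at
each move, so the game has a value, and both players have optimal
strategies that are deterministic and positional \cite{Sha53,Con92}.

Choose $B_0\ge\max(4,m,|V|)$ such that, for all $B\ge B_0$,
\begin{equation}\label{eq:B0}
\frac1B+(m+1)B^H\bigl(B^{-R}+2^R\exp(-B/2)\bigr)<\frac12 .
\end{equation}
Since $R=H+2$, we can compute such a $B_0$, polynomial in $K$ for fixed
$G$.

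\begin{lemma}\label{lem:compare}
Let $B\ge B_0$.
\begin{enumerate}
\item If Agent wins $G(B^{a+E},B^{b-E-1})$, the value of $S(a,b,B)$ exceeds
$1/2$.
\item If Nature wins $G(B^{a-E},B^{b+E})$, the value of $S(a,b,B)$ is less
than $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A move starts at most $m+1$ stays, and the expected number of moves is at
most $B^H$. By Lemma~\ref{lem:stay}, the probability that some stay fails
is at most the second term of (\ref{eq:B0}), under any strategies.

In case 1, Lemma~\ref{lem:short} gives Agent a strategy that wins within
$|V|(B^{K+E}+1)^d\le B^{H-1}$ moves. She follows it and ignores the device.
The play is cut off with probability at most $1/B$. If it is not cut off
and no stay fails, she wins $S(a,b,B)$ by Lemma~\ref{lem:levels}.

In case 2, Nature follows its winning strategy. By
Lemma~\ref{lem:levels}, a play of $S(a,b,B)$ that Agent wins without a
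failed stay would be a win for her in $G(B^{a-E},B^{b+E})$. So she can win
only if a stay fails.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $B_1=\max\bigl(B_0,\,3(1+3^{m+1})^M\bigr)$. Whether the value of
$S(a,b,B)$ exceeds $1/2$ is the same for all $B\ge B_1$.
\end{lemma}

\begin{proof}
Put $p=1/B$. The \emph{norm} of a polynomial is the sum of the absolute
values of its coefficients. A move involves at most $m+1$ random choices,
each with probabilities of the form $p^i$ and $1-p^i$. The probabilities of
its results are therefore integer polynomials in $p$, whose norms add up to
at most $3^{m+1}$.

Fix a deterministic positional strategy for each player, and let $P$ be the
transition matrix on the positions at which the play continues. The row
sums of $P$ are less than $1$, so $\Delta=\det(I-P)$ is positive. By
Cramer's rule, Agent wins with probability $\Delta'/\Delta$ for another
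determinant $\Delta'$. Both are integer polynomials in $p$. Both have norm
at most $(1+3^{m+1})^M$, since the norm of a determinant is at most the
product of the total norms of its rows.

The winning probability exceeds $1/2$ exactly when $2\Delta'-\Delta>0$.
This polynomial has norm at most $B_1$. Either it is zero, or for
$0<p\le1/B_1$ it has the sign of its lowest non-zero coefficient. The lemma
follows, because the value is the max-min over these finitely many pairs of
strategies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

Call $(a,b)$ \emph{good} if the value of $S(a,b,B_1)$ exceeds $1/2$. This
is an instance of SSG, of size polynomial in $K$ for fixed $G$. Let
$\underline\alpha$ and $\overline\alpha$ be the lower and upper limits of
$\log C_G(N)/\log N$. Both are infinite if $C_G$ takes the value $\infty$.

Apply Lemmas~\ref{lem:short}, \ref{lem:compare} and~\ref{lem:stable}. If
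$(a,b)$ is good, then $C_G(B^{a-E})\le B^{b+E}$ for all $B\ge B_1$. If it
is not, then $C_G(B^{a+E})>B^{b-E-1}$ for all $B\ge B_1$. The function
$C_G$ is non-decreasing and $\log(B+1)/\log B\to1$, so
\begin{equation}\label{eq:bounds}
(a,b)\text{ good}\ \Longrightarrow\ \overline\alpha\le\frac{b+E}{a-E},
\qquad
(a,b)\text{ not good}\ \Longrightarrow\
\underline\alpha\ge\frac{b-E-1}{a+E}.
\end{equation}

If $C_G$ is finite everywhere, then $\overline\alpha\le d$ by
Lemma~\ref{lem:short}. By (\ref{eq:bounds}), the pair $(a,\,d(a+E)+E+2)$ is
then good for every $a>E$. Conversely, one good pair implies that $C_G$ is
finite everywhere. So solvability is decided by testing this pair with
$a=E+1$.

In the solvable case let $b(a)$ be the least $b\ge1$ for which $(a,b)$ is
good. Then
\[
\frac{b(a)-E-2}{a+E}\le\underline\alpha\le\overline\alpha\le
\frac{b(a)+E}{a-E},
\]
where the first inequality is trivial if $b(a)=1$. As
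$b(a)\le d(a+E)+E+2$, the two ends differ by $O(1/a)$. Hence
$\underline\alpha=\overline\alpha$.

To compute the limit within $2^{-n}$, double $a$ until the interval is
short enough. For fixed $G$ this stops with $a=O(2^n)$, after $2^{O(n)}$
queries of size $2^{O(n)}$. \qed

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:undec}}
\label{app:all}

By Proposition~\ref{prop:todomain} it suffices to construct register games.
We proceed as follows.
\begin{enumerate}
\item We fix a notation for games, and give two operations that move an
exponent.
\item We give a test with which Nature can punish a false inequality
between products.
\item We use the test to simulate an alternating machine in the exponents
of the registers.
\item We repeat this simulation inside two loops. This yields the required
exponents in one short interval, and step 1 yields the others.
\end{enumerate}

\subsection{Building Games}

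We describe games by programs with finite control, in which each choice is
assigned to a player. Four conventions are used.

A \emph{number} is a gain register and a cost register that are updated in
the same way, so that it can serve as either. Agent \emph{names} a number
by setting it to $1$ and incrementing it as often as she likes.

A player \emph{retains} one of a sequence of values as follows. The first
value is copied to a register, and the player decides whether each later
value replaces it. In particular the player can retain the least or the
greatest.

A player \emph{builds a tree of depth $j$} by generating an ordered tree
with all leaves at depth $j$. This is done from left to right, one leaf at
a time, until the player declares the tree finished. Numbers record how
many leaves there are so far, and how many children each node on the
rightmost branch has. When a node is complete, its degree is available to
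be retained. A finished tree has at least as many leaves as the product of
the least degrees on its $j$ inner levels.

Finally, a game may \emph{call} a subgame. The subgame has its own
registers, which start at $0$, and some of them are designated as outputs.
Afterwards the caller may perform $r:=r+o$, where $o$ is an output of the
same kind as $r$. To implement this, add a register $(r,s)$ for each
register $r$ of the caller and each register $s$ of the subgame of the same
kind. Set $(r,s):=r$ at the call, and accompany each assignment $s:=s'+w$
by $(r,s):=(r,s')+w$. Then $(r,s)$ holds $r+s$, and the addition is the
copy $r:=(r,o)$. If the cost registers of the caller and the subgame are
bounded by $C_1$ and $C_2$, those of the combined game are bounded by
$C_1+C_2$.

\begin{definition}
Let $G$ have a gain output $g$ and a cost output $c$. It \emph{realizes}
$\alpha>0$ if there is a constant $\kappa$ such that, for all $N\ge1$:
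\begin{itemize}
\item[(U)] Agent can force the play to end with $g\ge N$, while all cost
registers stay at most $\kappa N^\alpha$;
\item[(L)] Nature can ensure that a play which ends with $g\ge N$ has
$c\ge N^\alpha/\kappa$.
\end{itemize}
\end{definition}

If $G$ realizes $\alpha$, then $C_G(N)=\Theta(N^\alpha)$.

\begin{lemma}\label{lem:move}
From a game $G$ that realizes $\alpha$ one can construct games that realize
$\alpha+1/j$, for any integer $j\ge1$, and $\alpha/(1+\alpha)$.
\end{lemma}

\begin{proof}
For $\alpha+1/j$, Agent builds a tree of depth $j$. Whenever a non-root
node is created, $G$ is called and its cost output is added to a sum kept
for the parent of that node. Nature retains one of the completed sums as
the new cost output. It also retains one of the gain outputs of the calls.
The new gain output is this value or the number of leaves, at Nature's
choice.

For (U), Agent gives every inner node degree $\lceil N^{1/j}\rceil$ and
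plays each call for size $N$. For (L), Nature plays each call for size $N$,
and makes the cost output as large and the gain output as small as it can.
If the gain output is at least $N$, every call has cost output at least
$N^\alpha/\kappa$, and some node has at least $N^{1/j}$ children.

For $\beta=\alpha/(1+\alpha)$, Agent calls $G$ as often as she likes, and
at least once. The new gain output is the sum of the gain outputs. Nature
retains one of the cost outputs, and chooses either it or the number of
calls as the new cost output. Put $n=\lceil N^{1/(1+\alpha)}\rceil$.

For (U), Agent makes $\lceil N^\beta\rceil$ calls, each for size $n$. For
(L), Nature plays each call for size $n$ and makes the cost output as large
as it can. If some call has gain output at least $n$, its cost output is at
least $n^\alpha/\kappa\ge N^\beta/\kappa$. Otherwise a total gain of $N$
requires more than $N/n\ge N^\beta/2$ calls.
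\end{proof}

\subsection{Testing Products}

A \emph{claim} is an inequality $U_1\cdots U_a\le V_1\cdots V_b$ between
positive numbers, with $1\le a,b\le4$. Its \emph{test} runs as follows and
produces outputs $(g,c)$.
\begin{enumerate}
\item Agent builds a tree of depth $a$, with $L$ leaves. On each inner
level $i=1,\ldots,a$, Nature retains a degree $m_i$. Nature may then end
the test with $(g,c)=(m_i,U_i)$ for an $i$ of its choice.
\item Otherwise Nature builds a tree of depth $b$. On each inner level
$j=1,\ldots,b$, Agent retains a degree $n_j$. After any leaf, Agent may end
the test with $(g,c)=(L',L)$, where $L'$ is the current number of leaves.
\item If that tree is finished, Agent ends the test with
$(g,c)=(V_j,n_j)$ for a $j$ of her choice.
\end{enumerate}

\begin{lemma}\label{lem:test}
Put $U=U_1\cdots U_a$ and $V=V_1\cdots V_b$.
\begin{enumerate}
\item If $U\le AV$ with $A\ge1$, Agent can force the test to end with
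$g\ge1$ and $c\le Ag$, while every cost register written by the test stays
at most $U$.
\item If $U>\mu^9V$ for an integer $\mu\ge1$, Nature can ensure that
$c\ge\mu g$ if the test ends.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, Agent uses degree $U_i$ throughout level $i$, so that $m_i=U_i$
and $L=U$. In Nature's tree she retains the least degrees, and she ends the
test as soon as $L'\ge L/A$. If the tree is finished before that, then
$n_1\cdots n_b\le L'<V$. So $n_j<V_j$ for some $j$, and she chooses this
$j$.

For part 2, Nature retains the least degrees. If $U_i\ge\mu m_i$ for some
$i$, it ends the test there. Otherwise $L>U/\mu^4>\mu^5V$. Nature then uses
degree $\mu V_j$ throughout level $j$. Thus $n_j=\mu V_j$ for every $j$,
and $L'\le\mu^4V<L/\mu$ at all times.
\end{proof}

\subsection{Computing in the Exponent}\label{app:round}

Let $\gamma\in(0,1)$ be computable in time $2^{O(n)}$, and put
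\[
k=300,\qquad \theta=\frac{\gamma}{4k},\qquad A=2^{4k}.
\]
Let $q_\ell$ be the computed approximation of $\gamma$ within $4^{-\ell}$.
For a word $d_1\cdots d_\ell$ over $\{0,1,2,3\}$ put
$x=\sum_i d_i4^{-i}$. The condition $x\le q_\ell+4^{-\ell}$ can be decided
in time $2^{O(\ell)}$. Every language decidable in that time is decided by
an alternating machine in space $O(\ell)$ \cite{CKS81}. Let $\mathcal M$ be
such a machine for this condition, with a step counter that makes all its
computations halt. Then
\begin{equation}\label{eq:machine}
\mathcal M\text{ accepts if }x\le\gamma,\qquad
\mathcal M\text{ rejects if }x>\gamma+2\cdot4^{-\ell}.
\end{equation}
By enlarging the alphabet and marking the head position on the tape, we may
assume that $\mathcal M$ uses exactly $\ell$ cells, with the first and last
marked. We may also assume that it works in complete sweeps of alternating
direction, the first from right to left.

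Code the tape symbols by words of a fixed length $h$ over the digits
$\{0,2\}$. The tape will be kept in two families of $h$ stacks. In a sweep,
symbols are popped from one family, rewritten, and pushed on the other,
until the marked end cell has been processed. So each stack repeatedly
undergoes $\ell$ pushes followed by $\ell$ pops.

Each stack is a number, initially $1$. Given a number $Z\ge2$, the
\emph{exponent} of a number $S$ is $\log_ZS$. For a digit $d$, we write
$\nm{link}(S,d,S')$ for the four claims
\[
S^4\le S'Z^d,\qquad S'Z^d\le S^4,\qquad S\le Z,\qquad S'\le Z .
\]
They say that the exponents satisfy $4s=s'+d$ and $s,s'\le1$. To
\emph{push} $d$ on a stack that holds $S'$, Agent names its new value $S$
and claims $\nm{link}(S,d,S')$. To \emph{pop} a stack that holds $S$, she
announces $d\in\{0,2\}$, names its new value $S'$, and makes the same
claims.

A \emph{round} is the following game. It has gain outputs $\tau$ and $g$
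and a cost output $c$. After any claim Nature may demand its test, and the
round then ends with the outputs $(g,c)$ of that test.
\begin{enumerate}
\item Agent builds a tree of depth $k$, with $W$ leaves. Nature retains one
of its degrees as $\tau$.
\item Agent names $Z\ge2$ and $P$, and claims $Z^4\le P$ and $W\le Z$.
Nature may now end the round with $(g,c)=(P,P)$.
\item Put $X_0=W$. For $i=1,2,\ldots$, Nature announces whether digit $i$
is the last. Agent announces $d_i\in\{0,1,2,3\}$, names $X_i$, and claims
$\nm{link}(X_{i-1},d_i,X_i)$. The tape symbol for $d_i$ is pushed on the
first family of stacks. Agent may then end the round with $(g,c)=(i,Z)$.
\item After the last digit, $\mathcal M$ is simulated on the stacks. Agent
makes the existential choices and Nature the universal ones. On acceptance
the round ends with $(g,c)=(Z,Z)$. On rejection it enters an endless loop.
\end{enumerate}
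Only two of the $X_i$ are needed at a time, and $i$ is kept in a gain
register. The round is therefore a finite register game.

\begin{lemma}\label{lem:honest}
For every $N\ge1$, Agent can force a round to end with $\tau\ge N^\theta$,
$g\ge1$ and $c\le Ag$, while all its cost registers stay at most $16AN$.
\end{lemma}

\begin{proof}
Agent takes $Z=\max(2,\lceil N^{1/4}\rceil)$ and $P=Z^4\le16N$. In step 1
she uses the degree $\lceil Z^{\gamma/k}\rceil$ everywhere. Thus
$\tau\ge N^\theta$ and $Z^\gamma\le W\le2^kZ^\gamma$.

She keeps in mind an exact exponent $s\in[0,1]$ for each $X_i$ and each
stack, starting with $\gamma$ for $W$ and $0$ for the stacks. She updates
these by the exact equation $4s=s'+d$. For this she takes the $d_i$ to be
the base $4$ digits of $\gamma$, and at each pop announces the digit that
was pushed. For a new exponent $s$ she names $\lceil Z^s\rceil$.

A number with intended exponent $s$ then lies between $Z^s$ and $2^kZ^s$.
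So in every claim the left side is at most $A$ times the right side, and at
most $AZ^4$. If Nature demands a test, Lemma~\ref{lem:test}(1) applies.

If $i$ reaches $Z$ in step 3, she ends the round. Otherwise the simulation
starts on an input with $x\le\gamma$, and she follows an accepting
strategy, which exists by (\ref{eq:machine}). In all endings other than a
test, $c=g\ge1$.
\end{proof}

\begin{lemma}\label{lem:punish}
For every $N\ge1$, Nature can ensure that a round which ends has
\[
c\ \ge\ \frac{\tau}{2N^\theta}\,\min(g,N).
\]
\end{lemma}

\begin{proof}
Nature retains the least degree in step 1, so $W\ge\tau^k$. Put
$\mu=\lfloor\tau/N^\theta\rfloor$. If $\mu\le1$, it ends the round with
$(P,P)$, which suffices.

Let $\mu\ge2$. It is now enough to ensure $c\ge\mu\min(g,N)$. If
$P\ge\mu N$, Nature again ends the round with $(P,P)$. Otherwise it demands
a test at the first claim whose left side exceeds $\mu^9$ times its right
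side, and uses Lemma~\ref{lem:test}(2). So we may assume that $P<\mu N$ and
that every claim holds within a factor $\mu^9$. Put
\[
\eta=\log_Z\mu,\qquad \varepsilon=9\eta .
\]
In terms of exponents, every claim holds with additive error at most
$\varepsilon$.

\medskip\noindent\emph{The length of the input.}
We have $Z^4\le\mu^{10}N$, so $N^{1/4}\ge Z/\mu^3$. Hence
$W\ge\mu^kN^{\gamma/4}\ge\mu^{k-3}Z^\gamma$. Writing $x_i$ for the exponent
of $X_i$, and using $k=300$, we obtain
\begin{equation}\label{eq:excess}
x_0\ge\gamma+33\varepsilon .
\end{equation}
The claim $W\le Z$ gives $x_0\le1+\varepsilon$, so $\varepsilon\le1/32$.
Nature asks for $\ell$ digits, where $\ell$ is the largest integer with
$4^\ell\varepsilon\le1/2$. Then $\ell\ge1$ and $4^{-\ell}<8\varepsilon$.

We also have $1/\eta\ge18\cdot4^\ell\ge\ell+1$, so
$Z=\mu^{1/\eta}\ge\mu^{\ell+1}\ge\mu\ell$. If Agent ends the round in step
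3, then $c\ge\mu g$, as required. Suppose she does not.

\medskip\noindent\emph{The input is rejected.}
For $1\le i\le\ell$ we have $|4x_{i-1}-x_i-d_i|\le\varepsilon$ and
$0\le x_i\le1+\varepsilon$. Multiplying by $4^{-i}$ and summing gives
\[
x=\sum_{i=1}^{\ell}d_i4^{-i}\ \ge\ x_0-\frac{\varepsilon}{3}-4^{-\ell}x_\ell
\ \ge\ x_0-\varepsilon-2\cdot4^{-\ell}.
\]
By (\ref{eq:excess}) and $32\varepsilon>4\cdot4^{-\ell}$, it follows that
$x>\gamma+2\cdot4^{-\ell}$. So $\mathcal M$ rejects this input.

\medskip\noindent\emph{The simulation is faithful.}
Consider $\ell$ pushes on one stack, followed by pops. Before the pushes
its exponent lies in $[0,1+\varepsilon]$. Take the nearest point of $[0,1]$
as its \emph{ideal} exponent, and update the ideal exponent by the exact
equations. It stays in $[0,1]$. A push turns a discrepancy $\delta$ between
the actual and ideal exponents into at most $(\delta+\varepsilon)/4$. So
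the discrepancy after the pushes is at most $\varepsilon$.

Let $j\le\ell$, and suppose that the first $j-1$ pops announced the right
digits. Compute the ideal exponent after pop $j$ from the digit that Agent
announces. Each pop turns $\delta$ into at most $4\delta+\varepsilon$, so
the discrepancy is now less than $\frac43\,4^j\varepsilon\le\frac23$.

A wrong digit differs from the right one by $2$, and would put the ideal
exponent in $[2,3]$ or $[-2,-1]$. The actual exponent would then be greater
than $4/3$ or negative. This is impossible, since it lies in
$[0,1+\varepsilon]$. So all $\ell$ pops are right.

This argument uses only that the exponent starts in $[0,1+\varepsilon]$, so
errors do not carry over from one sweep to the next. By induction every
sweep is simulated correctly. Nature follows a rejecting strategy for
$\mathcal M$, and the round never ends.
\end{proof}

\subsection{Repeating the Rounds}

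\begin{lemma}\label{lem:base}
From $\mathcal M$ one can construct a game that realizes
$2-\theta=2-\gamma/1200$.
\end{lemma}

\begin{proof}
In a \emph{phase}, Agent calls as many rounds as she likes, and at least
one. Nature retains one of their outputs $\tau$ as $t$. The phase outputs
$t$, the sum $u$ of the outputs $g$, and the sum $y$ of the outputs $c$.

In the main game Agent calls as many phases as she likes, and at least one.
Nature retains one of the values $u$. The gain output is this value or the
sum of the values $t$, at Nature's choice. The cost output is the sum of
the values $y$.

For (U), Agent plays every round as in Lemma~\ref{lem:honest}, and ends a
phase as soon as $u\ge N$. The rounds before the last contribute at most
$AN$ to $y$, and the last contributes at most $16AN$. Also $t\ge N^\theta$.
After $\lceil N^{1-\theta}\rceil$ phases both candidates for the gain
output are at least $N$, and all cost registers are $O(N^{2-\theta})$.

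For (L), Nature plays every round as in Lemma~\ref{lem:punish}, and chooses
the least value in each of the choices just described. Suppose the gain
output is at least $N$. Then every phase has $u\ge N$, so the values
$\min(g,N)$ of its rounds add up to at least $N$. Each of these rounds has
$\tau\ge t$, so $y\ge tN^{1-\theta}/2$. The values $t$ add up to at least
$N$. The cost output is therefore at least $N^{2-\theta}/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:all}}

By Lemma~\ref{lem:base}, every real in $J=(2-1/1200,\,2)$ that is
computable in time $2^{O(n)}$ is realized. Choose an integer $j$ with
$1/j<\alpha$, and put $f(\beta)=\beta/(1+j\beta)$. This is the $j$-th
iterate of $\beta\mapsto\beta/(1+\beta)$, and $f(J)$ is an open interval
inside $(0,1/j)$.

Choose a rational $q>0$ with $\alpha-q\in f(J)$. Then
\[
\beta=\frac{\alpha-q}{1-j(\alpha-q)}
\]
lies in $J$ and is computable in time $2^{O(n)}$, so it is realized.
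Repeated use of Lemma~\ref{lem:move} realizes first $f(\beta)$ and then
$f(\beta)+q=\alpha$. Proposition~\ref{prop:todomain} gives the task. \qed

\subsection*{Proof of Theorem~\ref{thm:undec}}

Choose $j$ with $1/j<\rho$, let $f$ be as above, and put
$q=\rho-f(2-1/2400)$. This is a positive rational.

Given a Turing machine, put $\gamma=1/2$ if it never halts on the empty
input, and $\gamma=1/2-4^{-s}$ if it halts after exactly $s\ge1$ steps. We
obtain $q_\ell$ by running it for $\ell$ steps, answering $1/2$ if it has
not halted. This takes linear space, and $\mathcal M$ can be constructed
effectively from the given machine.

Lemmas~\ref{lem:base} and~\ref{lem:move} and
Proposition~\ref{prop:todomain} now produce a plain task $T$ with
\[
C_T(N)=\Theta(N^\alpha),\qquad \alpha=f(2-\gamma/1200)+q .
\]
The function $f$ is strictly increasing. So $\alpha=\rho$ if the given
machine never halts, and $\alpha>\rho$ if it halts. \qed

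\end{document}
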